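# Counting circuits by message passing: exponential lower bounds and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the circuit counting algorithm of Marinari, Monasson and Semerjian converges, and for which values of its parameter $u$ it always runs in polynomial time. Our graphs are connected, have no leaves, and are not a single circuit. For every $u>1$ there are graphs of maximum degree three on which the iteration converges, yet its estimate of the circuit length oscillates for exponentially many steps. On a second family, of minimum degree three, neither damping nor the order of the updates helps: with probability bounded away from zero over a random (for instance log-normal) start, some edge probabilities remain far from their fixed-point values for an exponential time. The threshold is sharp. For each $u\le1$ and polynomially bounded initial messages and inverses, accuracy $\varepsilon$ is reached on every graph in a time polynomial in its size and $1/\varepsilon$.

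*Introduction.* The number of long circuits is a global feature of a network, and it lies beyond exhaustive enumeration for all but small graphs. Marinari, Monasson and Semerjian [1,2] proposed to estimate it by Belief Propagation, with a weight $u$ on each edge of a circuit. The slope of the estimated entropy is $-\ln u$. Thus $u\le1$ describes lengths up to that of the most numerous circuits, and $u>1$ describes longer ones. The running time is stated in [1] to be polynomial in the size and logarithmic in the accuracy. The authors also note that the iteration sometimes fails to converge, and ask for conditions on the graph that exclude this.

General criteria for convergence or for uniqueness of the fixed point [3–5] are sufficient conditions only. Sharper results hold for matchings and related constraints, whose updates are monotone [6,7]. The circuit update is not monotone. When all degrees are at most three, it is the sum-product decoder of a cycle code. Pfister and Vontobel [8] related the convergence of that decoder to a codeword to a weighted non-backtracking matrix, and Vontobel [7] gave a similar spectral criterion for permanents (see also [9]). Our convergence criterion extends this idea to circuits in graphs with arbitrary degrees. For degrees at most three and $u<1$, the update is also that of an Ising ferromagnet, for which Koehler [10] proved polynomial convergence of the free energy from the all-plus start. Finally, ties are known to obstruct the convergence of zero-temperature message passing [11]. Our examples produce such an effect at any fixed $u>1$, with no weights on the graph.

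In this letter we first give a necessary and sufficient condition for convergence (Theorem 1). We then show that convergence can take exponential time for every $u>1$ (Theorems 2 and 3). Last, we prove a polynomial bound for $u\le1$, with no restriction on the degrees (Theorem 4). A worst-case polynomial guarantee therefore holds exactly up to the top of the entropy curve.

*Definitions and algorithm.* Let $G=(V,E)$ be a simple graph with $N$ vertices. Removing leaves destroys no circuit, and components can be treated separately. **We assume throughout that $G$ is connected, has minimum degree at least two, and is not a single circuit.** A *branch vertex* has degree at least three. A *chain* is a path, possibly closed, whose ends are branch vertices and whose other vertices have degree two.

For an oriented edge $e=(i\to j)$, write $\bar e=(j\to i)$. The *inputs* of $e$ are the edges $m\to i$ with $m\ne j$. For a vector $x=(x_k)$ put
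$$S(x)=\sum_kx_k,\qquad P(x)=\sum_{k<l}x_kx_l,\qquad Z=1+P,\qquad f=S/Z .$$
Our messages are $u$ times those of [1], so that the algorithm takes the following form.

---

**Input:** $G$, a number $u>0$, and positive initial messages $x^{(0)}_e$.

**Operation:** update all oriented edges simultaneously by
$$x_e^{(T+1)}=u\,f\big(x_k^{(T)}:\ k\text{ an input of }e\big).\tag{1}$$

**Output:** the edge probabilities, reduced length and entropy
$$p_e=\frac{x_ex_{\bar e}}{u+x_ex_{\bar e}},\qquad \ell=\frac1N\sum_{e\in E}p_e,$$
$$\sigma=\frac1N\sum_{i\in V}\ln Z_i-\frac1N\sum_{e\in E}\ln\Big(1+\frac{x_ex_{\bar e}}u\Big)-\ell\ln u,$$
where $Z_i$ is $Z$ evaluated on all the messages entering $i$.

---

In each variable separately, $f$ is a ratio of affine functions. Its extreme values on a box are therefore attained at corners.

We shall also use the positive semidefinite forms
$$h_k(x,y)=\frac12\Big(\sum_{l\ne k}x_l\Big)\Big(\sum_{l\ne k}y_l\Big)+\frac12\sum_{l\ne k}x_ly_l,\qquad h_k(x)=h_k(x,x).$$
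Expanding gives $\sum_kx_kh_k(x,y)=P(x)S(y)$. Consequently
$$\sum_kx_k\big(1+h_k(x)\big)=S(x)Z(x),\qquad f(x)-f(y)=\frac{\sum_k(x_k-y_k)\big(1-h_k(x,y)\big)}{Z(x)Z(y)}.\tag{2}$$

**Lemma.** *The distance $\max_e|\ln(x_e/y_e)|$ between two trajectories of (1) never increases. If both stay in $[1/Q,Q]$, it is multiplied by at most $1-(NQ)^{-2}$ every $N$ steps.*

The first assertion is an inequality of Schwarz–Pick type, suggested by the half-plane property of $Z$ (see [12]). It has a direct proof.

*Proof.* By (2),
$$\sum_k\Big|\frac{\partial\ln f}{\partial\ln x_k}\Big|=\frac{\sum_kx_k|1-h_k(x)|}{\sum_kx_k(1+h_k(x))}\le1 .$$
If there are at least two inputs, all in $[1/Q,Q]$, then $Q^{-2}\le h_k\le N^2Q^2$, and the ratio is at most $1-(NQ)^{-2}$. Apply the mean value theorem in logarithmic coordinates. Every message, traced back in time, passes through a branch vertex within $N$ steps. ∎

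In particular, a positive fixed point, if there is one, is unique and attracts every positive initial condition.

*Application to arbitrary graphs: convergence.* A *packing* $F$ is a union of vertex-disjoint circuits, possibly empty. Let $F_i$ be its set of edges at $i$. Two distinct edges at $i$ form an *allowed pair* unless $i$ lies on $F$ and neither edge does.

Set $w_e=1/u$ on $F$ and $w_e=u$ elsewhere. Define a matrix on oriented edges by $(B_F)_{ek}=w_e$ if $k$ is an input of $e$ forming an allowed pair with it, and $(B_F)_{ek}=0$ otherwise. Thus $B_\emptyset=uB$, where $B$ is the non-backtracking matrix. Writing $\rho$ for the spectral radius, put
$$u_0=1/\rho(B),\qquad u_1=\inf\{u:\ \rho(B_F)\le1\text{ for some packing }F\ne\emptyset\}.$$

**Theorem 1.** *We have $u_0<1<u_1\le\infty$. From every positive initial condition:*

1. *if $u\le u_0$, all messages tend to $0$;*
2. *if $u_0<u<u_1$, they converge to the unique positive fixed point;*
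3. *if $u\ge u_1$, there is a unique packing with the largest number of edges, and the messages tend to $\infty$ on it and to $0$ elsewhere.*

*If all chains have at most $r$ edges, case 3 requires $u^r\ge2u+1$. This bound is attained for every $r\ge2$. In particular, on graphs of minimum degree at least three the iteration converges for all $u$.*

*Proof.* **Step 1: $B_F$ is irreducible.** Put $\delta=1/N$ and assign positive weights to the allowed pairs at each vertex, of degree $d$ say. Off $F$, each pair gets $\delta/(d-1)$. On $F$, each mixed pair gets $\delta/2$ and the pair $F_i$ gets $1-(d-2)\delta/2$.

At either end of an edge, the pairs containing it have total weight $1$ if it is in $F$, and $\delta$ otherwise. The digraph of $B_F$ thus carries a positive circulation, so its weak components are strongly connected.

At a branch vertex, the allowed pairs form a connected graph containing a triangle. Hence all oriented edges entering or leaving that vertex lie in one weak component. Following the chains and using the connectedness of $G$, we find that there is only one component.

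**Step 2: if $\rho(B_F)\le1$, the messages tend to $\infty$ on $F$ and to $0$ elsewhere.** Let $\xi_e=1/x_e$ on $F$ and $\xi_e=x_e$ elsewhere. At a vertex off $F$ the update is $\xi'_e=uS/(1+P)$. At a vertex of $F$, let $S,P$ refer to the inputs outside $F$, and let $a,b$ be the values of $\xi$ on the inputs in $F$. Then
$$\xi_e'=u\,\frac{a+b+abS}{1+(a+b)S+ab(1+P)}\quad(e\notin F),\qquad \xi'_e=\frac1u\,\frac{a+S+aP}{1+aS}\quad(e\in F).\tag{3}$$
These maps are continuous for $\xi\ge0$. Since $ab\le(a+b)^2$ and $P\le S^2$, they satisfy $\xi'\le B_F\xi$. The inequality is strict at an edge leaving a branch vertex whenever all its allowed inputs are positive.

Let $W$ be the scalar product of $\xi$ with the left Perron vector of $B_F$. It is nonincreasing, so the trajectory is bounded, and $W$ is constant along the orbit of any limit point $\xi^\infty$.

If $\xi^\infty\ne0$, equality must hold at every step, and this orbit is $B_F^n\xi^\infty$. The allowed inputs of a given edge belong to one cyclic class of the irreducible matrix $B_F$. They are therefore simultaneously positive for some $n$, which contradicts equality. Hence $\xi\to0$.

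**Step 3: either a positive fixed point exists, or $\rho(B_F)\le1$ for some $F$.** We use the Bethe functional [13]. A *state* at $i$ is either $\emptyset$ or a pair of edges at $i$. Consider probability laws $b_i$ on these states such that each edge $e$ has the same probability $p_e$ at its two ends. On this compact set, choose a maximizer of
$$\Phi(b)=\sum_iH(b_i)-\sum_{e\in E}H(p_e,1-p_e)+\ln u\sum_{e\in E}p_e,$$
where $H$ is the Shannon entropy. Call $e$ *frozen* if $p_e\in\{0,1\}$.

Consider a feasible perturbation, linear in a small $\eta>0$. Suppose it gives total mass $\eta n_1$ to states of probability zero, and moves the probabilities of the frozen edges by a total amount $\eta n_2$. Then $\Phi$ changes by $(n_1-n_2)\eta\ln(1/\eta)+O(\eta)$. Maximality forces
$$n_1\le n_2.\tag{4}$$

First mix every $b_i$ with the point mass at $\emptyset$. Here $n_1$ counts the vertices with $b_i(\emptyset)=0$, and $n_2$ counts the edges with $p_e=1$. These edges form a graph of maximum degree at most two on those vertices. By (4), they form a packing $F$, and $b_i(\emptyset)>0$ at every vertex off $F$.

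Call $i$ *live* if $b_i$ is not a point mass. Live vertices lie off $F$. Every other vertex is in the state $F_i$, and all its edges are frozen.

Suppose there are both a live vertex and a frozen edge. By connectedness, some frozen edge meets a live vertex. Start from that vertex along that edge, and walk through allowed pairs until the first arrival at a live vertex. Such a walk exists by Step 1, and all its $n$ edges are frozen. Perturb $b$ as follows.

- At each intermediate passage through $i$, along edges $j,k$, move mass $\eta$ from $F_i$ to $F_i\triangle\{j,k\}$.
- At each end, let $g$ be the edge of the walk, so that $p_g=0$, and choose a pair $\{j,k\}$ of positive probability. Move $\eta/2$ from $\emptyset$ to $\{g,j\}$, and $\eta/2$ from $\{j,k\}$ to $\{g,k\}$.

The edge probabilities remain consistent. This perturbation has $n_1=n+1$ and $n_2=n$, contradicting (4). Two possibilities remain.

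Suppose no edge is frozen. Mix $b$ with the strictly positive family that gives probability $1/(N(d-1))$ to each pair at a vertex of degree $d$. Then (4) shows that $b$ was already strictly positive. Lagrange multipliers give positive numbers $x_e$ such that $b_i(\tau)\propto\prod_{k\in\tau}x_k$, with edges oriented towards $i$, and $p_e/(1-p_e)=x_ex_{\bar e}/u$. The same odds, computed from $b_i$ at the tail of $e$, equal $x_{\bar e}f(\text{inputs of }e)$. So $x$ is a fixed point of (1).

Suppose instead that no vertex is live. Take $v>0$ with $B_Fv=\rho v$. For each allowed pair $j,k$, oriented towards $i$, move mass $\eta v_jv_k$ from $F_i$ to $F_i\triangle\{j,k\}$. At both ends of $e$, its probability moves by $\eta m_e$, where $m_e=\rho v_ev_{\bar e}/w_e$. Sums over all allowed pairs satisfy
$$\sum v_jv_k=\sum_{e\in E}m_e,\qquad \sum v_jv_k\ln(v_jv_k)=\sum_{e\in E}m_e\ln(v_ev_{\bar e}).$$
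Hence $\Phi$ changes by $\eta\ln\rho\sum_em_e+O(\eta^2)$, and maximality gives $\rho\le1$.

**Step 4: the thresholds.** The digraph of $B_F$ is strongly connected and is not a single cycle. By strict monotonicity of the Perron root, $\rho(B_F)\le1$ forces every closed walk to have weight less than $1$. Taking $F=\emptyset$ and $u=1$ shows that $u_0<1$.

If $F\ne\emptyset$ and $\rho(B_F)\le1$, a circuit of $F$ shows that $u>1$. Every closed walk then has more edges in $F$ than outside it. The traces of all powers of $B_F$, and hence $\rho(B_F)$, are therefore nonincreasing in $u$. The condition $\rho(B_F)\le1$ thus holds on a closed half-line contained in $(1,\infty)$.

For any other packing $F'$, the set $F\triangle F'$ splits into closed trails through allowed pairs, so $|F|>|F'|$. Cases 1–3 now follow from Steps 2 and 3 and the Lemma.

Finally, suppose that $u>1$, $F\ne\emptyset$, and all chains have at most $r$ edges. On edges entering a branch vertex, set $v=1$ in $F$ and $v=2u$ outside $F$. Extend $v$ backwards along the chains so that $(B_Fv)_e=v_e$ whenever $e$ leaves a vertex of degree two. On the first edge of a chain, $(B_Fv)_e/v_e$ is at least $1$ outside $F$, and at least $(2u+1)u^{-r}$ in $F$. Thus $u^r<2u+1$ implies $\rho(B_F)>1$.

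For sharpness, take $K_4$, replace each edge of a 4-circuit by a path of $r$ edges, and let $F$ be the resulting circuit. When $u^r=2u+1$ we have $B_Fv=v$. ∎

The edge probabilities therefore always converge. The messages can fail to converge only by freezing onto one packing.

*Application to long circuits: exponential lower bounds.* Fix $u>1$. Let $\Theta_m$ consist of two vertices joined by three disjoint paths of $m$ edges, with $m$ even. It has $N=3m-1$ vertices.

**Theorem 2.** *Run (1) on $\Theta_m$ from any initial condition with $\max_e|\ln x_e^{(0)}|=o(m)$. The messages converge to a positive fixed point, at which $\ell=2/3+o(1)$. However, uniformly for integers $1\le j\le u^{m/2}$,*
$$\ell=o(1)\ \text{ at time }2jm-\tfrac m2,\qquad \ell=1-o(1)\ \text{ at time }2jm+\tfrac m2 .$$

*Proof.* Start first from $x\equiv1$. Put $t=u^m$, and let $z_T$ be the common value of the messages entering the branch vertices at time $T$. Then
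$$z_T=u^T\quad(0\le T<m),\qquad z_{T+m}=\frac{2tz_T}{1+z_T^2}.$$
The last map is decreasing on $[1,\infty)$ and preserves $[1,t]$. At time $T$, the $s$-th edge of a path carries the forward message $u^{s-m}z_{T+m-s}$. Its odds are therefore
$$\frac p{1-p}=\frac{z_{T+m-s}\,z_{T+s-1}}t.\tag{5}$$
The value $z=\sqrt{2t-1}$ gives a positive fixed point with odds $2-1/t$. With the Lemma, this proves the first assertion.

Put $\zeta_T=\ln(z_T/\sqrt{2t})$, so that $\zeta_{T+m}=-\zeta_T-\ln(1+z_T^{-2})$. For $a\le\frac14\ln t$, this formula and monotonicity give
$$\zeta_T\ge a\ \Rightarrow\ \zeta_{T+m}\le-a,\qquad \zeta_T\le-a\ \Rightarrow\ \zeta_{T+m}\ge a-\frac1{2\sqrt t}.$$
Initially $\zeta_T=(T-m/2)\ln u-\frac12\ln2$. For $0\le T<m$ and $0\le n\le2\sqrt t+1$, it follows that
$$(-1)^n\operatorname{sgn}(T-\tfrac m2)\,\zeta_{T+nm}\ \ge\ \min\big(|T-\tfrac m2|,\tfrac m4\big)\ln u-3 .$$

At time $2jm-m/2$, both indices in (5) lie within $m/2$ of $2jm$. The logarithm of the odds is then at most
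$$-2\min(s-1,\,m-s,\,m/4)\ln u+O(1).$$
At time $2jm+m/2$ it is at least the opposite of such a quantity.

By the Lemma, passing to the given initial condition changes these logarithms by $o(m)$ at all times. So all but $o(m)$ edges have $p=o(1)$ at the first time and $p=1-o(1)$ at the second. ∎

One might hope to avoid this behaviour by excluding vertices of degree two, or by damping the iteration. Define an *$\alpha$-sweep* to update every message once, in any order, with simultaneous updates permitted. Each update takes a weighted arithmetic or geometric mean of the old value and the *target*, which is the right side of (1) evaluated on the current messages. The target has weight at least $\alpha$. One step of (1) is a special case.

**Theorem 3.** *For every $u>1$ there are arbitrarily large graphs of minimum degree three and diameter at most four, each with two edges having equal probabilities at the positive fixed point, for which the following holds.*

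*Fix $\alpha\in(0,1]$. Draw the initial messages independently from a fixed law with positive density on $(0,\infty)$ and $\mathbb E|\ln x|<\infty$. There is $c>0$, independent of $N$, such that for large $N$, with probability at least $c$, every sequence of at most $\exp(cN)$ $\alpha$-sweeps gives $p>0.99$ on the first edge and $p<0.01$ on the second.*

*Proof.* **Construction.** Choose $\beta>0$ with $q=(1+2\beta)/\sqrt u<1$. Choose an integer $R>u+2$ with $R\ge4+2u/(q\beta)$.

Take a clique on $R$ vertices, and attach to each of them a path of $K$ edges, called a *leg*. The new vertices of a leg have levels $1,\dots,K$. Let $v_1,v_3$ be the ends of two legs. Add vertices $v_2,v_4$, also of level $K$, to form a square $v_1v_2v_3v_4$. Finally add two *hubs*, each joined to every vertex of positive level except $v_1$ and $v_3$.

This graph has $N=R(K+1)+4$ vertices, minimum degree three and diameter at most four. By Theorem 1 it has a unique positive fixed point. By symmetry, $v_1v_2$ and $v_1v_4$ have equal probabilities there. We show that the legs saturate the hubs, and that the square then retains its initial bias.

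**The clique is a steady source.** A message inside the clique has $n=R-2>u$ internal inputs and one input from a leg. For a large constant $L$, put $l=u/(nL)$. We claim that internal messages lying in $[l,L]$ stay there, whatever the legs send.

It suffices to check the corners, with the leg input equal to $0$ or $\infty$. At $\infty$ the target is $u$ divided by the sum of the internal inputs, which lies in $[l,L]$. At $0$, let $j$ internal inputs equal $L$ and the others equal $l$. As $L\to\infty$, the target is asymptotic to
$$unl\quad(j=0),\qquad \frac{uL}{1+u-u/n}\quad(j=1),\qquad \frac{2nl}{j-1}\quad(2\le j\le n).$$
In each case it lies in $[l,L]$ for large $L$. This proves the claim. It follows that the targets of the messages from the clique to the legs are at least a constant $c_0>0$.

**The hub messages become exponentially small.** Assign a *score* to three kinds of messages $x$:

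- a message along a leg, from level $s-1$ to level $s$, has score $u^{-(K+1-s)/2}/x$;
- a message from the end of a leg to a hub has score $1/x$;
- a message from a hub to level $s$ has score $u^{-(K+1-s)/2}x/\beta$.

Let $D$ be the largest score. By (3), if one input equals $1/a$ and the others sum to $S$, the inverse of the target is at most $(a+S)/u$. Targets of the first two kinds therefore have score at most $(1+2\beta)D/\sqrt u=qD$. The exception is the first edge of a leg, whose target has score at most $u^{-K/2}/c_0$.

For a hub, use $2P\ge S(S-\max_kx_k)$, which gives $f\le2/(S-\max_kx_k)$. At least $R-3$ inputs come from ends of legs, and each is at least $1/D$. The target is thus at most $2uD/(R-4)\le q\beta D$, and its score is at most $qD$.

With either kind of mean, the new score is at most the corresponding arithmetic mean of the old score and the target's score. Hence, if the initial scores are at most $D_0$, then throughout sweep $T+1$
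$$D\le\max\Big\{\big(1-\alpha(1-q)\big)^TD_0,\ \frac{u^{-K/2}}{qc_0}\Big\}.\tag{6}$$

**The square keeps its bias.** In the limit $D=0$, messages around the square obey $x\mapsto ux$ at $v_2,v_4$ and $x\mapsto u/x$ at $v_1,v_3$. Both rules preserve logarithmic distances. They fix the following reference values: $30$ into $v_2$, $30u$ out of $v_2$, $1/30$ into $v_4$, and $u/30$ out of $v_4$.

Let $d$ be the largest logarithmic distance of the eight messages from these values. While $d\le1$ and $D\le1$, the true targets differ from the limiting rules by at most $CD$ in logarithm, with $C=C(u,\beta)$. Each of the eight updates in a sweep therefore increases $d$ by at most $CD$.

Suppose that initially $d\le1/2$, and take $D_0$ to be a small enough constant. Summing (6) shows that $d\le1$ for at least a constant times $u^{K/2}$ sweeps. During this time the odds of $v_1v_2$ are at least $900\exp(-2)>99$, and those of $v_1v_4$ are less than $1/99$.

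**The initial event.** We have required a bounded number of messages, in the clique and the square, to lie in fixed intervals. We have also required every score to be at most $D_0$. These independent events all have positive probability. There are $O(R)$ score constraints at each level $s$, and their failure probabilities are summable over $K-s$ because $\mathbb E|\ln x|<\infty$. The intersection therefore has probability bounded below independently of $K$. ∎

*Application to shorter circuits: a polynomial bound.* No such examples exist for $u\le1$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $0<u\le1$, and let the initial messages lie in $[1/A,A]$. After $T\ge1$ steps of (1), every message and each of the outputs $p_e,\ell,\sigma$ is within $(NA/u)^C\,T^{-1/8}$ of its limit.*

*Proof.* Write $Q$ for a quantity bounded by a fixed power of $NA/u$, which may change from line to line. The outputs have partial derivatives bounded by $Q$ when the messages lie in $[0,A]$, so it suffices to treat the messages. Let $y$ be their limit. By Theorem 1, it is positive or identically zero, and does not depend on the initial condition.

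**Step 1: bounds on the trajectory.** Checking corners gives $S\le1+P$ on the unit cube. Rescaling yields $f(x)\le\max(1,\max_kx_k)$. Hence $x^{(T)}\le A$, and the trajectory started from $x\equiv1$ shows that $y\le u$.

Put $\lambda=1/(2NA)$ and consider the box $\lambda y\le x\le A$. At its lowest corner, $f(\lambda y)\ge\lambda f(y)$. At every other corner $1\le S\le NA$, so
$$f\ge\frac S{1+S^2/2}\ge\frac2{3NA}\ge\lambda f(y).$$
The box is therefore invariant, and
$$\lambda y\le x^{(T)}\le A\quad\text{for all }T.\tag{7}$$

Suppose $u\ge1-1/(4N)$, so that $u^N\ge3/4$, and put $\mu=1/(2N)$. The same corner check gives $f\ge4\mu/3$ for two or more inputs in $[\mu,1]$. Starting from $x\equiv1$, induction shows that the $s$-th message of each chain stays at least $4\mu u^s/3\ge\mu$. Thus $y\ge\mu$, and the theorem follows from (7) and the Lemma. From now on we assume $1-u>1/(4N)$.

**Step 2: a linear bound on the error.** Put $U_e=(x_e-y_e)^2/x_e$. By (7), $U_e\le x_e/\lambda^2$. For an input $k$ of $e$, define
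$$M_{ek}=u\,\frac{1+h_k(y)}{Z(y)^2},$$
with $h_k$ and $Z$ evaluated on the inputs of $e$. These entries lie in $[u/N^4,N^2]$. All other entries of $M$ are zero. Denoting one update by a prime, we claim that
$$U'_e\le(1-\kappa_e)\sum_kM_{ek}U_k,\qquad \kappa_e=\frac{P(x)}{N^2Z(x)}.\tag{8}$$

By Cauchy–Schwarz, the square of the numerator in (2) is at most
$$\sum_kU_k\big(1+h_k(y)\big)\cdot\sum_kx_k\frac{(1-h_k(x,y))^2}{1+h_k(y)}.$$
We have $(1-h_k(x,y))^2\le1+h_k(x)h_k(y)$ and $1+h_k(y)\le N^2$. The fraction is therefore at most $1+h_k(x)-h_k(x)/N^2$, and the second sum is at most $S(x)Z(x)(1-\kappa_e)$. Since $U'_e=u(f(x)-f(y))^2/f(x)$, this proves (8).

**Step 3: all powers of $M$ have entries at most $Q$.** There is $v>0$ with $Mv\le v$. If $y>0$, take $v=y$ and use (2). If $y=0$, take the Perron vector of $B$.

Put $\omega_e=(1+y_ey_{\bar e}/u)^{-2}$, which lies in $[1/4,1]$. If $e$ leaves $i$, the fixed-point equation gives $Z_i=Z(y)(1+y_ey_{\bar e}/u)$. Hence
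$$\omega_eM_{ek}=u\,\frac{1+h_k(y)}{Z_i^2}=\omega_kM_{\bar k\bar e}.$$
Reversing a walk thus changes its weight by a factor of at most four. We obtain the two bounds
$$(M^T)_{eg}\le v_e/v_g,\qquad (M^T)_{eg}\le4v_{\bar g}/v_{\bar e}.$$

At each vertex choose one incoming edge with the largest $v$, and call it *dominant*. If $e$ is not dominant, then $\bar e$ has an input $k$ with $v_k\ge v_e$, so $v_{\bar e}\ge uv_e/N^4$. Multiplying the two bounds gives
$$(M^T)_{eg}\le2N^4/u\quad\text{if neither $e$ nor $\bar g$ is dominant.}\tag{9}$$
On the other hand, if $k$ is dominant then $h_k(y)\le P(y)$, so $M_{ek}\le u$.

In general, $(M^T)_{eg}$ is the total weight of the sequences $e=e_0,\dots,e_T=g$ in which each term is an input of the previous one. Let $a\ge1$ be the first index with $e_a$ not dominant, or $T+1$ if there is none. Let $b\le T-1$ be the last index with $\bar e_b$ not dominant, or $-1$ if there is none.

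The segment $e_0,\dots,e_{a-1}$ is determined by $e$ and $a$, and has weight at most $u^{a-1}$. By reversal, $e_{b+1},\dots,e_T$ is determined by $g$ and $b$, and has weight at most $4u^{T-b-1}$.

If $a\le b$, there are at most $N^2$ choices of $(e_a,e_b)$. The two joining steps have weight at most $N^2$ each, and (9) bounds the middle part. If $a>b$, each value of $a$ gives at most one sequence, of weight at most $4N^2u^{T-1}$. Summing,
$$(M^T)_{eg}\le\frac{8N^{10}}{u(1-u)^2}+4(T+1)N^2u^{T-1}\le Q .$$

**Step 4: decay of the error.** The gain $\kappa_e$ can be small even when one input is large. In that situation the factor $u$ provides a gain instead. To combine the two effects, fix $\delta\in(0,1]$ and set
$$\gamma=\frac{\delta^2}{4N^2A},\qquad \eta=\frac{\gamma(1-u)\delta}2,\qquad W_e=(1+\gamma x_e)U_e .$$
We claim that
$$W'_e\le(1-\eta)(MW)_e+Q\eta\delta.\tag{10}$$

If the inputs of $e$ have $P(x)\ge\delta^2$, then $\kappa_e\ge2\gamma A$. Hence $(1-\kappa_e)(1+\gamma x'_e)\le1-\eta$, and (10) follows from (8).

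If $P(x)<\delta^2$, every input $k$ satisfies $x_k(S-x_k)<\delta^2$ and $x'_e\le ux_k+(S-x_k)$. Therefore
$$(1+\gamma x'_e)U_k\le(1+\gamma ux_k)U_k+\gamma\delta^2/\lambda^2 .$$
When $x_k\ge\delta$, the first term on the right is at most $(1-\eta)W_k$. When $x_k<\delta$, it is at most $W_k\le(1-\eta)W_k+2\eta\delta/\lambda^2$. Since $\gamma\delta^2=2\eta\delta/(1-u)$, inequality (8) again gives (10).

Iterating (10) and using Step 3, we obtain
$$\big(x_e^{(T)}-y_e\big)^2\le AW_e^{(T)}\le Q\big(\exp(-\delta^3T/Q)+\delta\big).$$
The choice $\delta=T^{-1/4}$ completes the proof. ∎

*Discussion and Conclusion.* Theorem 1 answers the convergence question of [1]. Theorems 2–4 show that the polynomial running time stated there holds for all our graphs precisely when $u\le1$. Even in that range, the dependence on the accuracy cannot be made logarithmic. On $K_4$ at $u=1/2$, uniform messages obey $x'=x/(1+x^2)$. Started from $1$, they tend to zero but remain at least $(3T+1)^{-1/2}$.

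The authors of [1] also ask whether convergence conditions could be strengthened to make the output a lower bound on the number of circuits. Convergence alone does not suffice. At $u=1$, every cubic graph has the fixed point $x\equiv1$, with $\ell=3/4$ and $\sigma=\frac12\ln2$. Yet a connected cubic graph may have no circuit longer than five. Take a tree with internal degrees three, and identify each leaf with the subdividing vertex of a copy of $K_4$ with one edge subdivided.

Our lower bounds concern the iteration, and do not exclude other ways of computing its limit. Theorem 3 moreover concerns the local probabilities. We leave open whether damping yields the global quantities $\ell$ and $\sigma$ in polynomial time for $u>1$. Finally, our first family uses long chains and our second uses hubs. The worst-case running time for $u>1$ when both degrees and chain lengths are bounded remains to be determined.
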